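# Mixing Fewer than $n$ Policies in $n$-Environment POMDPs: Tight Time Bounds under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-environment POMDP (MEPOMDP), one policy must perform well from each of $n$ initial states. Brice, Cano, Chatterjee, Henzinger and Muroya proved that, for a finite horizon $k$, some optimal policy is a mixture of at most $n$ deterministic policies. We determine the computational cost of asking for fewer. We consider models with two actions, transition probabilities in $\{0,\frac12,1\}$ and rewards in $\{0,1\}$, and measure time up to polynomial factors. Our results are as follows: (1) the value of the best mixture of $m$ policies is computable in time $2^{O(mnk)}$, and in time $4^k$ when $m\ge n$; (2) under the Exponential Time Hypothesis (ETH), time $2^{\Omega(mnk)}$ is necessary for all fixed $1\le m<n$, with an absolute constant in the exponent. Under ETH, allowing $n-1$ policies instead of $n$ therefore raises the optimal exponent from $\Theta(k)$ to $\Theta(n^2k)$. The lower bound holds even when the unrestricted value is known, and even when the environments are fully observable and differ only in their rewards.

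## 1 Introduction

An agent that plans under uncertainty may know neither the current state nor the model that governs it. *Partially observable Markov decision processes* (POMDPs) describe the first kind of uncertainty, and *multi-environment MDPs* [4] describe the second. *Multi-environment POMDPs* (MEPOMDPs) [2] describe both. An adversary selects one of $n$ environments, and the agent maximises her expected payoff in the worst of them.

Optimal policies in this model need randomisation. Brice et al. [1] measure it by the *degree* of a policy, the least number of deterministic policies of which it is a mixture. They prove that degree $n$ suffices for finite horizons. Their PSPACE upper bound rests on this fact: it guesses the payoff vectors of $n$ deterministic policies and tests their convex hull.

A smaller degree is desirable, since each policy in a mixture must be stored and validated. The bound $n$ cannot be lowered on all instances, but it can on some. We ask how hard it is to recognise them.

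Complexity classes do not answer this question. For every degree bound $m$, the problem stays in PSPACE by the argument of [1], and it inherits PSPACE-hardness from POMDPs [5]. The difference appears in the dependence on the horizon $k$, which [1] reports as the main obstacle in practice.

**Contributions.** We call an MEPOMDP *simple* if it has two actions, probabilities in $\{0,\frac12,1\}$ and rewards in $\{0,1\}$. For simple MEPOMDPs and fixed $m,n$, we obtain the following running times, up to factors polynomial in the input size. The constants in the exponents are absolute.

| Degree bound | Upper bound | Lower bound under ETH |
|---|---|---|
| $1\le m<n$ | $2^{O(mnk)}$ | $2^{\Omega(mnk)}$ |
| in particular, $m=n-1$ | $2^{O(n^2k)}$ | $2^{\Omega(n^2k)}$ |
| $m\ge n$ | $4^k$ | $2^{\Omega(k)}$ |

*Complexity.* Our main result is the lower bound for $m<n$ (Theorem 1). It applies already to deciding whether some *optimal* policy has degree at most $m$. The proof uses the mixing weights as numbers of $\Theta(mk)$ bits, although each payoff has only $O(k)$ bits.

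*Algorithms.* The upper bounds use standard methods (Theorem 2). Together with Theorem 1, they show that enumerating tuples of payoff vectors, as in [1], has the optimal exponent up to a constant factor at every degree below $n$. At degree $n$, the enumeration can be avoided.

*Approximation.* For fixed $m<n$ and additive error $\varepsilon\le2^{-k}$, the optimal running time under ETH is $(1/\varepsilon)^{\Theta(n)}$ (Corollary 3).

**Related works.**

*Multi-environment models.* Raskin and Sankur [4] introduced multi-environment MDPs, and Bovy et al. [2] added partial observation. Following [1], Bovy et al. [3] classified subclasses as NP-complete or PSPACE-complete, and proved $\exists\mathbb R$-completeness for Markovian policies and finite-state controllers. Those policy restrictions concern memory, whereas ours concerns the number of policies mixed. The relation between worst-case values and optimisation against a prior, which underlies our $4^k$ algorithm, appears in [2, 3, 6].

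*Multi-objective MDPs.* With unrestricted randomisation, these models are solved by linear programming [7]. With deterministic policies, achievability is NP-hard [7, 8]. Main and Randour [9] bound the number of policies that need to be mixed for general payoffs. We know of no earlier lower bound whose exponent grows with the product of the degree, the number of environments and the horizon.

*Sparse convex combinations.* The closest geometric result is by Knauer, Tiwary and Werner [10]. Under ETH, deciding whether the origin lies in the convex hull of $d$ out of $M$ listed points in $\mathbb R^d$ cannot be done in time $M^{o(d)}$. Their bound is in terms of the number of points, whereas the horizon limits the bit length of the coordinates.

Our case $m=1$ is a multidimensional subset-sum problem. Lower bounds of that kind are well known (see, e.g., [11]), and we claim no new technique for it. Such arguments do not give the factor $m$: with equal mixing weights, dynamic programming over partial sums takes time $2^{O(nk)}$.

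*Techniques.* We use two classical devices, polynomial interpolation and Kronecker substitution, to compare an array stored by rows with an array stored by columns. Harvey and van der Hoeven [12] earlier reduced matrix transposition to integer multiplication, in a different computational model.

## 2 Background and problem statement

We write $[n]=\{1,\dots,n\}$, and $\mathsf{Conv}$ for the convex hull. Logarithms are in base two.

### 2.1 Multi-environment POMDPs

We use the model of [1].

**Definition 1 (MEPOMDP).** An MEPOMDP consists of finite sets $S$, $A$, $\mathcal O$ of states, actions and observations, a transition function $\delta$ that maps each state and action to a distribution over states, an observation function $S\to\mathcal O$, a reward function $r:S\to\mathbb Z$, and initial states $s_1,\dots,s_n$, one per *environment*.

A *policy* maps each sequence of past observations and actions to a distribution over actions. It is *deterministic* if each of these distributions is concentrated on one action. Rewards are not observed.

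For a horizon $k\ge1$, the payoff is the sum of the rewards of the $k+1$ states visited. The *multi-expected payoff* of a policy is the vector of its expected payoffs from $s_1,\dots,s_n$. We denote by $X\subseteq\mathbb Q^n$ the set of multi-expected payoffs of deterministic policies.

**Definition 2 (Subclasses).** An MEPOMDP is *simple* if $|A|=2$, all transition probabilities lie in $\{0,\frac12,1\}$, and all rewards lie in $\{0,1\}$. It is a *multi-objective MDP* if its environments are copies of one MDP, with the same initial state and transitions but possibly different rewards, and the agent observes the state of that MDP.

### 2.2 Problem statement

A *mixture* draws one of several deterministic policies at the start and then follows it. Its multi-expected payoff is the corresponding convex combination. The best value achievable with degree at most $m$ is therefore

$$v_m=\max\Big\{\min_{i\in[n]}x_i\ \Big|\ \bar x\in\mathsf{Conv}\{\bar x^1,\dots,\bar x^m\},\ \bar x^1,\dots,\bar x^m\in X\Big\}.$$

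The value over all policies is $v=\max_{\bar x\in\mathsf{Conv}(X)}\min_i x_i$. By [1, Lemma 1], we have $v_m=v$ for all $m\ge n$.

**Example 1.** Suppose that the agent names an element of $[n]$ without any information, and earns $1$ if she names the environment. Then $v_n=1/n$, while $v_m=0$ for all $m<n$.

**Problem 1 (Degree-$m$ threshold problem).** Given an MEPOMDP, a horizon $k$ and a threshold $\lambda\in\mathbb Q$, do we have $v_m\ge\lambda$?

**Problem encoding.** The horizon is given in unary, and $N$ denotes the size of the instance.

**Hypothesis.** ETH states that, for some $\eta>0$, satisfiability of 3-CNF formulas with $u$ variables cannot be decided in time $O(2^{\eta u})$. By the sparsification lemma [13], this is equivalent to the same statement with $u$ the number of literal occurrences.

## 3 Cascades and grid formulas

### 3.1 Cascades

We first describe a way to make a mixture perform arithmetic. Deterministic policies are divided into types. Using one type creates an imbalance that only a specific amount of some later types can cancel.

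**Definition 3 (Cascade).** A *cascade* has *types* $1,\dots,m$ and $d\ge1$ *tests*. Each type $j$ owns a set of Boolean variables, partitioned into *blocks*. For each $i$ that is a later type or a test, it has an *output* $f_{j,i}$. This is an integer polynomial in the variables of type $j$, given as a list of monomials, each of which involves at most one block. We require:

- **(C1)** Outputs to types are nonnegative under all assignments.
- **(C2)** Every type $i>1$ receives some output that is positive under all assignments.

The cascade has *precision* $K$ if the absolute values of all coefficients of all outputs sum to at most $2^K$.

Outputs that we do not specify are zero. An assignment to all variables determines *weights*

$$w_1=1,\qquad w_i=\sum_{j<i}w_jf_{j,i}\quad(2\le i\le m).$$

These are positive by (C1) and (C2). The *value* of a test $i$ is $\sum_jw_jf_{j,i}$. A *solution* is an assignment under which every test has value zero. A *fractional solution* is defined in the same way, except that each type chooses a distribution over its assignments, and its outputs are replaced by their expectations.

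A type $j$ and an assignment to its variables define a point of $\mathbb Z^{m-1+d}$. Its coordinates are indexed by the types $2,\dots,m$ and the tests. Coordinate $i$ equals $0$ if $i$ is an earlier type, $-1$ if $i=j$, and $f_{j,i}$ otherwise. We denote by $V(\mathcal C)$ the set of all these points for a cascade $\mathcal C$.

**Example 2.** Take two types and one test. Type 1 chooses an integer $a\ge2$, outputs $a$ to type 2, and outputs a constant $-Z$ to the test. Type 2 chooses an integer $b\ge2$ and outputs it to the test. The points are $(a,-Z)$ and $(-1,b)$. The segment between them contains the origin exactly when $ab=Z$, so finding such a segment amounts to factoring $Z$.

**Lemma 1 (App. A).** *A cascade $\mathcal C$ with $m$ types has a solution if and only if the origin is a convex combination of at most $m$ points of $V(\mathcal C)$. If $\mathcal C$ has a fractional solution, then the origin lies in $\mathsf{Conv}(V(\mathcal C))$.*

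### 3.2 From cascades to MEPOMDPs

A deterministic policy can hold many more than $k$ bits, since it acts separately after each observation sequence. We let chance select one block, and ask the agent for the values of that block only.

**Lemma 2 (App. B).** *Fix $m,d\ge1$ and let $n=m+d$. Let $\mathcal C$ be a cascade with $m$ types, $d$ tests, integer precision $K$, at most $2^\kappa$ blocks per type, and at most $b$ variables per block. For the horizon $k=K+b+\kappa+\lceil\log m\rceil+2$, there is a simple MEPOMDP with $n$ environments such that*

$$X=\Big\{\big(\tfrac12,\dots,\tfrac12\big)+2^{-K-\kappa-2}\big(x_1,\dots,x_{n-1},-\textstyle\sum_ix_i\big)\ \Big|\ \bar x\in V(\mathcal C)\Big\}.$$

*It can be constructed either (a) with two observations, in time polynomial in $k$, $2^\kappa$ and the size of $\mathcal C$, or (b) as a multi-objective MDP, with an additional factor $2^b$ in the time.*

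### 3.3 Grid formulas

**Definition 4 (Grid formula).** Let $G$ be a power of two. A *grid formula of side $G$* is a 3-CNF formula, without repeated clauses, on $G^5$ variables. The variables form a $G\times G$ array of *cells*, with $t=G^3$ variables per cell. Each clause is attached to one row or one column, which contains all its variables.

**Lemma 3 (App. C).** *Under ETH, there is $\gamma_0>0$ such that satisfiability of grid formulas cannot be decided in time $O(2^{\gamma_0G^5})$.*

## 4 Complexity

A cascade *encodes* a grid formula of side $G$ if its blocks have at most $G^4$ variables, it has a fractional solution, and it has a solution exactly when the formula is satisfiable.

By Lemma 2, the horizon is essentially the precision. We therefore need an encoding with $m$ types, $n-m$ tests and precision $O(G^5/(mn))$.

All our encodings keep two copies of the array, one with a block per row and one with a block per column. Each clause can then be evaluated inside a block. The difficulty is to check that the two copies agree.

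In the next three lemmas, $h$ and $\rho$ are fixed powers of two, and $G$ is sufficiently large in terms of them. The cascades are constructed in polynomial time.

With a single type, we compare the two copies directly, in $\rho$ pieces.

**Lemma 4 (App. D).** *Every grid formula of side $G$ is encoded by a cascade with one type, $\rho$ tests and precision $2G^5/\rho$.*

With more types, one test can compare many numbers at once, because the weights place them at different digits. However, all tests use the same weights, while different tests must compare data held by different pairs of types. We resolve this by interpolation. The weights evaluate a polynomial at $h$ points, and shifting its coefficients only rescales each of these values.

**Lemma 5 (App. E).** *Every grid formula of side $G$ is encoded by a cascade with $2h$ types, at most $4h\rho$ tests and precision $3G^5/(h^2\rho)$.*

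When $m=n-1$, only one test is available, and for large $n$ its value has far fewer bits than the array. Here we let the weights depend on the assignment, as in Example 2. The cascade computes a sum of products whose middle digit measures the squared distance between the two copies. The agent guesses all the other digits, and the test checks the resulting number.

**Lemma 6 (App. F).** *Every grid formula of side $G$ is encoded by a cascade with $5h$ types, one test and precision $16G^5/h^2$.*

Together, the three encodings cover all pairs $m<n$, which gives our main result.

**Theorem 1 (App. G).** *Assume ETH. There is an absolute constant $\gamma>0$ such that, for all fixed $1\le m<n$ and every constant $c$, the degree-$m$ threshold problem for simple MEPOMDPs with $n$ environments cannot be decided in time $O(2^{\gamma mnk}N^c)$.*

*This holds for instances with $\lambda=v=\frac12$, within each of the following classes:*

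*(a) MEPOMDPs with two observations and a number of states polynomial in $k$;*

*(b) multi-objective MDPs.*

Since $\lambda=v$, these instances ask whether some optimal policy has degree at most $m$. In class (b), the unrestricted problem is a linear program of polynomial size.

**Remark 1.** For $m\ge n$, ETH gives a lower bound of $2^{\Omega(k)}$ by the classical reduction for unobserved MDPs [5]. Repeat clauses of a 3-CNF formula until their number is a power of two. Hidden coin flips select a clause, the agent plays an assignment, and she earns $1$ if it satisfies that clause. With $n$ identical environments, the value is $1$ exactly when the formula is satisfiable. The horizon is linear in the size of the formula.

## 5 Algorithms

### 5.1 Exact algorithms

In a simple MEPOMDP, the set $X$ lies in a grid of $2^{O(nk)}$ points. One can compute it bottom-up and try all $m$-tuples, following [1]. When $m\ge n$, only $\mathsf{Conv}(X)$ matters. Linear functions can be maximised over it by backward induction, so the ellipsoid method applies.

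**Theorem 2 (App. H).** *For simple MEPOMDPs, $v_m$ can be computed in time $2^{O(mnk)}N^{O(1)}$. If $m\ge n$, it can be computed in time $4^kN^{O(1)}$. All constants are absolute.*

**Remark 2.** Algorithm 3 of [1] returns the non-dominated points of $X$, from which $v_1$ can be read off. By Theorem 1, under ETH, every algorithm with that output needs time $2^{\Omega(nk)}$ on simple MEPOMDPs with $n\ge2$. By Theorem 2, computing $v$ does not require this.

### 5.2 Approximation

The factor $m$ in the exponent comes from the length of the mixing weights. If an error is allowed, the weights can be rounded.

**Corollary 3 (App. I).** *Fix $1\le m<n$. Given a simple MEPOMDP, a horizon $k$ and $0<\varepsilon\le2^{-k}$, one can approximate $v_m$ within $\varepsilon$ in time $(1/\varepsilon)^{O(n)}N^{O(1)}$. Under ETH, this is impossible in time $(1/\varepsilon)^{\gamma n/3}N^{O(1)}$.*

## 6 Conclusion

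For simple MEPOMDPs and under ETH, we have determined the horizon exponent of degree-bounded planning up to a constant factor. It grows linearly with the degree up to $n-1$, where it reaches $\Theta(n^2k)$, and it falls to $\Theta(k)$ at degree $n$.

**Limitations.** The lower bounds are conditional and concern the worst case. They apply when $k$ is large compared with $m$ and $n$. The hard instances need exponentially small error, so they do not exclude good small mixtures being easy to find at moderate accuracy. We have not optimised the constant $\gamma$.

**Future work.** It remains open to find the best constant in the exponent, and to decide whether the bound $2^{\Omega(mnk)}$ persists for horizons as short as $O(\log n)$.

## References

[1] L. Brice, F. Cano, K. Chatterjee, T. A. Henzinger, S. Muroya. Multi-environment POMDPs with finite-horizon objectives. arXiv:2605.07537, 2026.

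[2] E. M. Bovy, C. Probine, M. Suilen, U. Topcu, N. Jansen. Multi-environment POMDPs: discrete model uncertainty under partial observability. NeurIPS, 2025.

[3] E. M. Bovy, C. Probine, M. Suilen, U. Topcu, N. Jansen. On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010, 2026.

[4] J.-F. Raskin, O. Sankur. Multiple-environment Markov decision processes. FSTTCS, 2014.

[5] C. H. Papadimitriou, J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research* 12(3), 1987.

[6] B. Bordais, J.-F. Raskin. Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938, 2026.

[7] K. Chatterjee, R. Majumdar, T. A. Henzinger. Markov decision processes with multiple objectives. STACS, 2006.

[8] F. Delgrange, J.-P. Katoen, T. Quatmann, M. Randour. Simple strategies in multi-objective MDPs. TACAS, 2020.

[9] J. C. A. Main, M. Randour. Mixing any cocktail with limited ingredients. arXiv preprint, 2025.

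[10] C. Knauer, H. R. Tiwary, D. Werner. On the computational complexity of ham-sandwich cuts, Helly sets, and related problems. STACS, 2011.

[11] D. Knop, M. Pilipczuk, M. Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. *ACM Transactions on Computation Theory* 12(3), 2020.

[12] D. Harvey, J. van der Hoeven. Integer multiplication is at least as hard as matrix transposition. arXiv preprint, 2025.

[13] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4), 2001.

[14] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8(1), 1984.

[15] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

## A Proof of Lemma 1

Given a solution, let $\bar x^j$ be the point of type $j$. Then $\sum_jw_j\bar x^j=0$: the type coordinates vanish by the definition of the weights, and the test coordinates vanish by assumption. Dividing by $\sum_jw_j$ gives a convex combination. For a fractional solution, the same argument applies to the expected points, which lie in $\mathsf{Conv}(V(\mathcal C))$.

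Conversely, write the origin as a combination of at most $m$ points with positive coefficients. Label each point with a type and an assignment that produce it.

Let $j$ be the least type used. If $j>1$, coordinate $j$ is $-1$ on the points of type $j$ and $0$ on all other points used, so it cannot cancel. Hence type 1 is used.

Suppose that all types before $i$ are used. By (C1) and (C2), their total contribution to coordinate $i$ is positive. Later types contribute zero, so type $i$ is used too.

By induction, all $m$ types are used, and hence each is used exactly once. Rescale so that type 1 has coefficient $1$. The type coordinates now say that the coefficients are the weights $w_j$. The test coordinates say that all tests have value zero. ∎

## B Proof of Lemma 2

Add unused variables and blocks so that each type has exactly $2^\kappa$ blocks of $b$ variables. Extend each point of $V(\mathcal C)$ by an $n$-th coordinate, equal to minus the sum of the others.

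Coordinate $i\in[n]$ of a point of type $j$ is a polynomial whose coefficients have absolute sum at most $2^K+1\le2^{K+1}$. Write it as $\sum_Bg_{j,i,B}$, where $g_{j,i,B}$ collects the monomials of block $B$. The constant term goes to the first block.

The MEPOMDP is layered and has four phases. Its states record the environment, which is hidden.

1. The agent names a type $j$ with $\lceil\log m\rceil$ actions. Unused names stand for type 1.
2. A block $B$ of that type is selected by $\kappa$ fair coin flips, which she observes.
3. She plays an assignment to $B$ with $b$ actions.
4. In environment $i$, she wins with probability $\frac12+2^{-K-2}g_{j,i,B}$, evaluated at that assignment.

Winning states lie in layer $k$ and have reward $1$. All other rewards are $0$. Actions outside phases 1 and 3 have no effect.

A deterministic policy determines a type and an assignment to each of its blocks, and every such choice arises from a policy. Averaging over $B$ gives the stated set $X$. It remains to implement phase 4 with $K+2$ further steps.

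*(a) Two observations.* Split the integers in $[0,2^{K+1})$ into consecutive intervals: one for each monomial of $g_{j,i,B}$, with length the absolute value of its coefficient, and a remainder. Between phases 2 and 3, draw such an integer with $K+1$ hidden coin flips, most significant bit first.

The state only needs to determine which interval is hit. A prefix of the flips either determines the interval or straddles a boundary between intervals. Each boundary is straddled by at most one prefix of each length, so polynomially many states suffice.

During phase 3, the state tracks the product of the variables of the selected monomial. One last step decides the outcome. If the product is $1$, the agent wins exactly when the coefficient is positive. If it is $0$, or if the remainder was hit, she wins on a fair coin flip. Her winning probability is $\frac12+\frac12\cdot2^{-K-1}g_{j,i,B}$, as required.

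States entered in phase 2 show the last coin flip. All other states show observation $0$.

*(b) Multi-objective MDP.* The observed state records $j$, $B$ and the whole assignment. After phase 3, draw an integer in $[0,2^{K+2})$ with $K+2$ coin flips, most significant bit first. For every $i\in[n]$, the state tracks its comparison with the threshold $2^{K+1}+g_{j,i,B}$. This multiplies the size of each layer by at most $3^n$.

The final state has reward $1$ in environment $i$ exactly when the integer is below the $i$-th threshold. Only the rewards depend on the environment. ∎

## C Proof of Lemma 3

Start from a 3-CNF formula. Replace the occurrences of each variable by fresh variables linked by a cycle of implications [14]. The size grows linearly, and each variable now occurs at most three times.

Let $u$ be the resulting number of occurrences, and let $G$ be the least power of two with $G^5\ge2u$. Then $G^5\le64u$. We may assume $G\ge16$.

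Assign a row to each variable and a column to each clause, uniformly and 4-wise independently. Place each occurrence in the cell given by its variable and its clause. The number of occurrences in a given cell has mean $\mu=u/G^2\le G^3/2$.

An occurrence shares its variable or its clause with at most four others, and its cell is independent of the cell of each remaining occurrence. The variance is therefore at most $5\mu$. By Chebyshev's inequality, the cell receives more than $G^3$ occurrences with probability at most

$$\frac{5\mu}{(G^3/2)^2}\le\frac{10}{G^3}.$$

Some cell overflows with probability at most $10/G<1$.

The assignments can be generated by evaluating a random polynomial of degree at most three over a binary field of size $O(u)$, and keeping $\log G$ bits of each value. Trying all such polynomials finds an assignment without overflow in polynomial time.

Give each occurrence its own variable in its cell. Each original clause becomes a clause within one column. Equalities between occurrences of the same variable become clauses within one row. This grid formula is satisfiable exactly when the original formula is. Since $G^5\le64u$, the lemma follows from ETH. ∎

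## D Proof of Lemma 4

**Notation for Appendices D–F.** Each row has a *row block* and each column has a *column block*, containing separate copies of its $G^4$ variables.

For a cell $c$, let $x_c,y_c\in[0,2^t)$ be the integers written in its row copy and its column copy. For a set $U$ of cells in a fixed order, let $x(U)$ and $y(U)$ be the integers obtained by concatenating the corresponding bits. All of these are linear polynomials.

For a row or column block $B$, let $\mathrm{viol}(B)$ be the number of attached clauses that it violates. This is a polynomial of degree at most three in the variables of $B$, and the absolute sum of its coefficients is $G^{O(1)}$. The formula is satisfiable exactly when some assignment has $x_c=y_c$ for all $c$ and $\mathrm{viol}(B)=0$ for all $B$.

Let $E$ be the number of clauses plus one. The *penalty* of a type is

$$\pi=\sum_B\mathrm{viol}(B)-Ee,$$

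where $B$ ranges over the row and column blocks it owns, and $e$ is an additional variable of that type, forming its own block. We use two properties:

- We have $\pi=0$ exactly when $e=0$ and these blocks violate no clause.
- For every assignment to these blocks, some distribution of $e$ gives $\pi$ expectation zero.

**The construction.** The only type owns all row and column blocks. Partition the cells into sets $U_1,\dots,U_\rho$, each holding $L=G^5/\rho$ variables. The output to test $i$ is

$$x(U_i)-y(U_i)+2^L\pi.$$

Since $|x(U_i)-y(U_i)|<2^L$, this vanishes exactly when $\pi=0$ and $x(U_i)=y(U_i)$. Hence a solution exists exactly when the formula is satisfiable.

For a fractional solution, set both copies to zero and randomise $e$. For large $G$, the coefficients have absolute sum at most $2^{2L}$. ∎

## E Proof of Lemma 5

Divide the rows into $h$ equal *bands*, numbered $0,\dots,h-1$, and do the same for the columns. *Tile* $(j,l)$ is the intersection of row band $j$ and column band $l$. Partition it into sets of cells $U_{j,l,1},\dots,U_{j,l,\rho}$, each holding $L=G^5/(h^2\rho)$ variables. Let $C=2^{2L}$.

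**Types and weights.** The types are, in order, $\mathsf M_1,\dots,\mathsf M_h,\mathsf P_0,\dots,\mathsf P_{h-1}$. Type $\mathsf P_j$ owns the blocks of row band $j$ and of column band $j$, and has penalty $\pi_j$.

Type $\mathsf M_z$ outputs $C$ to $\mathsf M_{z+1}$ if $z<h$, and outputs $z^j$ to each $\mathsf P_j$. Conditions (C1) and (C2) hold, and the weights are

$$w(\mathsf M_z)=C^{z-1},\qquad w(\mathsf P_j)=\sum_{z=1}^hz^jC^{z-1}.$$

Consider a test that receives $u_j$ from each $\mathsf P_j$ and $-a_z$ from each $\mathsf M_z$. Put $u(z)=\sum_ju_jz^j$. The value of the test is

$$\sum_{z=1}^hC^{z-1}\big(u(z)-a_z\big).\tag{1}$$

If $|u(z)-a_z|<C$ for all $z$, then (1) vanishes exactly when $u(z)=a_z$ for all $z\in[h]$. Indeed, if (1) vanishes, the first nonzero difference would have to be a multiple of $C$. For large $G$, this size condition holds in all the tests below.

**Checking the clauses.** One test receives $\pi_j$ from each $\mathsf P_j$. It vanishes exactly when the polynomial $\sum_j\pi_jz^j$, of degree less than $h$, vanishes at $1,\dots,h$. This means that all penalties are zero.

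**Comparing the copies.** Fix an integer $s$ with $|s|<h$ and an index $i\in[\rho]$. Put $j_0=\max(0,-s)$ and $l_0=\max(0,s)$. The tiles $(j,l)$ with $l-j=s$ are $(j_0+q,\,l_0+q)$ for $0\le q<h-|s|$. Write $U_q=U_{j_0+q,\,l_0+q,\,i}$, and define

$$\xi(z)=\sum_qx(U_q)z^q,\qquad \zeta(z)=\sum_qy(U_q)z^q.$$

For this pair $(s,i)$, each type $\mathsf M_z$ owns a nonnegative integer $\theta_z$ of $\lceil3L/2\rceil$ bits, with one block per bit. We add two tests:

- The first receives $x(U_q)$ from each $\mathsf P_{j_0+q}$, and $-z^{j_0}\theta_z$ from each $\mathsf M_z$.
- The second receives $y(U_q)$ from each $\mathsf P_{l_0+q}$, and $-z^{l_0}\theta_z$ from each $\mathsf M_z$.

The differences in (1) are $z^{j_0}(\xi(z)-\theta_z)$ and $z^{l_0}(\zeta(z)-\theta_z)$. Both tests therefore vanish exactly when $\xi(z)=\theta_z=\zeta(z)$ for all $z\in[h]$.

As $\xi$ and $\zeta$ have degree less than $h$, this forces $x(U_q)=y(U_q)$ for all $q$. Conversely, if these equalities hold, then $\theta_z=\xi(z)$ is a valid choice, since $0\le\xi(z)\le h^h2^L<2^{3L/2}$ for large $G$.

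The pairs $(s,i)$ cover every cell, so the cascade has a solution exactly when the formula is satisfiable. For a fractional solution, set both copies and all $\theta_z$ to zero, and randomise each penalty variable.

There are $1+2(2h-1)\rho\le4h\rho$ tests. For large $G$, the coefficients have absolute sum at most $2^{3L}$. ∎

## F Proof of Lemma 6

We use the bands and tiles of Appendix E. Recall that $t=G^3$, and put

$$\Lambda=2^{2t+1},\qquad\beta=2^{5t},\qquad p=3G^2/h^2,\qquad C=\beta^p=2^{15G^5/h^2}.$$

**Satisfiability as an inner product.** Let $c$ be a cell with row block $B$ and column block $B'$. Write $x=x_c+1$ and $y=y_c+1$. The *row triple* and the *column triple* of $c$ are

$$\big(2x,\ \Lambda-x^2-\mathrm{viol}(B),\ 1\big)\qquad\text{and}\qquad\big(y,\ 1,\ \Lambda-y^2-\mathrm{viol}(B')\big).$$

For large $G$, all six entries are integers in $[1,\Lambda]$. The inner product of the two triples is

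$$2\Lambda-(x_c-y_c)^2-\mathrm{viol}(B)-\mathrm{viol}(B').$$

Let $D$ be the sum of these inner products over all cells, and let $D^*=2\Lambda G^2$. Then $D\le D^*$, with equality exactly when the two copies agree and violate no clause.

**The inner product as a digit.** For each column band $l$, concatenate the row triples of the tiles $(0,l),\dots,(h-1,l)$ into a sequence $\xi_{l,0},\dots,\xi_{l,hp-1}$. Concatenate the column triples in the same order into $\zeta_{l,0},\dots,\zeta_{l,hp-1}$. Each tile contributes $p$ entries. Define

$$F_{j,l}=\sum_{s=0}^{p-1}\xi_{l,jp+s}\,\beta^s,\qquad H_{j,l}=\sum_{s=0}^{p-1}\zeta_{l,jp+s}\,\beta^{p-1-s}.$$

Both are always positive. The polynomial $F_{j,l}$ involves only row blocks of band $j$, and $H_{j,l}$ involves only column blocks of band $l$. Each of their monomials involves at most one block. Put

$$W=\sum_l\Big(\sum_jC^jF_{j,l}\Big)\Big(\sum_jC^{h-1-j}H_{j,l}\Big)=\sum_l\Big(\sum_a\xi_{l,a}\beta^a\Big)\Big(\sum_{a'}\zeta_{l,a'}\beta^{hp-1-a'}\Big).$$

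Expanding the product gives

$$W=\sum_{s=0}^{2hp-2}D_s\beta^s,\qquad\text{where}\qquad D_s=\sum_l\ \sum_{a-a'=s-(hp-1)}\xi_{l,a}\,\zeta_{l,a'}.$$

Each $D_s$ is a nonempty sum of at most $h^2p=3G^2$ positive terms. For large $G$, we thus have $1\le D_s\le3G^2\Lambda^2\le\beta/2$. Hence the $D_s$ are the digits of $W$ in base $\beta$. The middle digit is $D_{hp-1}=D$.

**The guessed number.** For each $s\in\{0,\dots,2hp-2\}$ other than $hp-1$, introduce a block of $5t-1$ variables that encodes an integer $z_s\in[1,\beta/2]$. Fix $z_{hp-1}=D^*$, which also lies in this range. Write

$$Z=\sum_{s=0}^{2hp-2}z_s\beta^s=\sum_{i=0}^{2h-1}C^{2h-1-i}Z_i,$$

where the $Z_i$ are obtained by grouping the base-$\beta$ digits $p$ at a time. Each $Z_i$ is a polynomial of degree one and is always positive. By uniqueness of base-$\beta$ expansions, the free digits can be chosen so that $Z=W$ exactly when $D=D^*$.

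**The cascade.** The $5h$ types are, in order,

$$\mathsf P_0,\dots,\mathsf P_{h-1},\quad\mathsf Q_0,\dots,\mathsf Q_{h-1},\quad\mathsf S_0,\dots,\mathsf S_{h-1},\quad\mathsf T_0,\dots,\mathsf T_{2h-1}.$$

Type $\mathsf P_j$ owns the row blocks of band $j$, and $\mathsf Q_l$ owns the column blocks of band $l$. Type $\mathsf P_0$ also owns the blocks of the digits $z_s$. The outputs are as follows, for all indices in range.

| From | To | Output |
|---|---|---|
| $\mathsf P_j$ | $\mathsf P_{j+1}$ | $C$ |
| $\mathsf P_j$ | $\mathsf Q_l$ | $F_{j,l}$ |
| $\mathsf Q_l$ | $\mathsf S_j$ | $H_{j,l}$ |
| $\mathsf S_j$ | $\mathsf S_{j+1}$ | $C$ |
| $\mathsf P_0$ | $\mathsf T_i$ | $Z_i$ |
| $\mathsf T_i$ | $\mathsf T_{i+1}$ | $C$ |
| $\mathsf S_{h-1}$ | the test | $1$ |
| $\mathsf T_{2h-1}$ | the test | $-1$ |

Conditions (C1) and (C2) hold. The weights satisfy

$$w(\mathsf P_j)=C^j,\qquad w(\mathsf Q_l)=\sum_jC^jF_{j,l},$$

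$$w(\mathsf S_{h-1})=\sum_jC^{h-1-j}\sum_lw(\mathsf Q_l)H_{j,l}=W,\qquad w(\mathsf T_{2h-1})=Z.$$

The test has value $W-Z$. A solution therefore exists exactly when the formula is satisfiable.

**A fractional solution.** Fix any assignment to the row and column blocks. Choosing $z_s=D_s$ for all free digits gives $Z-W=(D^*-D)\beta^{hp-1}\ge0$.

The digit $D_{hp}$ is a sum of $h(hp-1)\ge2$ positive integers, so we may instead lower $z_{hp}$ by one. This gives $Z-W=(D^*-D-\beta)\beta^{hp-1}<0$.

These two assignments of $\mathsf P_0$ differ only in the outputs $Z_i$, and the test value is affine in those outputs. A suitable distribution over the two assignments makes it zero.

**Size.** For large $G$, every block has at most $G^4$ variables. Each triple entry and each $z_s$ is a polynomial whose coefficients have absolute sum at most $\beta-1$. The coefficients of each output therefore have absolute sum at most $C$. There are $O(h^2)$ outputs, so the cascade has precision $16G^5/h^2$ for large $G$. ∎

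## G Proof of Theorem 1

Fix $1\le m<n$, and let $d=n-m$. Consider a grid formula of side $G$. We may assume that $G$ is large in terms of $m$ and $n$. We choose an encoding with at most $m$ types and at most $d$ tests.

*Case $m\le4$.* Apply Lemma 4 with $\rho\le d<2\rho$. Since $n\le5d$, we have $mn\le20d<40\rho$. The precision is at most $80\,G^5/(mn)$.

*Case $m\ge5$ and $d\ge2m$.* Apply Lemma 5 with $2h\le m<4h$ and $4h\rho\le d<8h\rho$. Such a $\rho$ exists because $4h\le2m\le d$. Since $n\le3d/2$, we have $mn<48h^2\rho$. The precision is at most $144\,G^5/(mn)$.

*Case $m\ge5$ and $d<2m$.* Apply Lemma 6 with $5h\le m<10h$. Since $n<3m$, we have $mn<300h^2$. The precision is at most $4800\,G^5/(mn)$.

Add the missing types at the end, each receiving the output $1$ from the first type and sending no outputs. Add the missing tests, with no inputs. This preserves the existence or absence of solutions and of fractional solutions.

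We obtain an encoding $\mathcal C$ with exactly $m$ types and $d$ tests, and precision $K=\lceil4900\,G^5/(mn)\rceil$. Apply Lemma 2 with $b=G^4$ and $\kappa=O(\log G)$. For large $G$, the horizon satisfies

$$K\le k\le5000\,G^5/(mn).$$

Construction (a) takes time $G^{O(1)}$, so its number of states is polynomial in $k$. Construction (b) takes time $2^{O(G^4)}$. In both cases, $N\le2^{O(G^4)}$.

The coordinates of each point of $X$ have average $\frac12$. A mixture therefore guarantees at most $\frac12$, with equality exactly when the corresponding combination of points of $V(\mathcal C)$ is the origin. By Lemma 1, we have $v=\frac12$, and we have $v_m\ge\frac12$ exactly when the formula is satisfiable.

Set $\gamma=\gamma_0/10^4$. An algorithm with running time $O(2^{\gamma mnk}N^c)$ would decide satisfiability of grid formulas in time $2^{\gamma_0G^5/2+O(G^4)}$. This contradicts Lemma 3. ∎

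## H Proof of Theorem 2

In a simple MEPOMDP, each state has two actions and at most two successors per action. There are thus at most $2n4^k$ possible trajectories of length at most $k$ from the initial states. Enumerate them, and arrange their observation sequences in a forest by prefix.

For an observation sequence $\omega$, define $\bar u(\omega)\in\mathbb Q^n$ as follows. Its $i$-th coordinate is the sum, over trajectories from $s_i$ with observation sequence $\omega$, of the product of the transition probabilities and the reward of the last state. The multi-expected payoff of a deterministic policy is the sum of $\bar u(\omega)$ over all $\omega$ consistent with it.

Put $X(\omega)=\{\bar u(\omega)\}$ if $\omega$ has length $k$, and otherwise

$$X(\omega)=\bar u(\omega)+\bigcup_{a\in A}\ \sum_oX(\omega ao),\tag{2}$$

where the sum is a Minkowski sum over the possible observations $o$. Then $X$ is the Minkowski sum of the sets at the roots.

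*Arbitrary $m$.* Rewards are nonnegative, so all these sets and their partial sums lie in

$$\Gamma=\big(2^{-k}\mathbb Z\cap[0,k+1]\big)^n,\qquad|\Gamma|\le2^{3nk}.$$

Adding two sets at a time computes $X$ in time $4^k|\Gamma|^2N^{O(1)}$. For each of the at most $|\Gamma|^m$ tuples of points, a linear program finds the best mixing weights. The total time is $2^{O(mnk)}N^{O(1)}$.

*The case $m\ge n$.* Here $v_m=v$. Given $\bar c\in\mathbb Q^n$, we can maximise $\bar c\cdot\bar x$ over $X$ by keeping one maximiser at each node of (2). This takes $4^k$ times a polynomial in $N$ and the bit length of $\bar c$.

We use two facts from [15, Lemma 6.2.4 and Theorem 6.4.9]. For rational polytopes, bounds on the bit length of the vertices and of the defining inequalities are polynomially related. Given such a bound, exact linear optimisation and exact separation reduce to each other in oracle-polynomial time.

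The vertices of $\mathsf{Conv}(X)$ lie in $\Gamma$, so we obtain a separation procedure for $\mathsf{Conv}(X)$. It gives one for the polytope

$$\{(\bar x,\lambda)\mid\bar x\in\mathsf{Conv}(X),\ 0\le\lambda\le x_i\text{ for all }i\}.$$

Maximising $\lambda$ over this polytope yields $v$ in time $4^kN^{O(1)}$. ∎

## I Proof of Corollary 3

*Upper bound.* Compute $X$ as in Appendix H, and let $Q=\lceil m(k+1)/\varepsilon\rceil$. The weights of any mixture of $m$ policies can be rounded to multiples of $1/Q$ that still sum to one, with each weight changing by at most $1/Q$. Each payoff then changes by at most $\varepsilon$.

Find the best rounded mixture by dynamic programming. The table records the number of policies used, their total weight, and their weighted sum of payoff vectors. This sum takes at most $(Q(k+1)2^k+1)^n$ values. Since $k+1\le2^k\le1/\varepsilon$ and $m,n$ are fixed, the time is $(1/\varepsilon)^{O(n)}N^{O(1)}$.

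*Lower bound.* For an optimal tuple $\bar x^1,\dots,\bar x^m$, the number $2^kv_m$ is the largest $y$ such that

$$y\le\sum_j\alpha_j\,2^kx^j_i\quad(i\in[n]),\qquad\sum_j\alpha_j=1,\qquad\alpha_j\ge0\quad(j\in[m])$$

holds for some $\bar\alpha$. This linear program has integer coefficients and $m+1$ variables, and its optimum is attained at a vertex. By Cramer's rule, the optimum has denominator at most $(m+1)!\,((k+1)2^k)^m$.

Put $\varepsilon=2^{-3mk}$. If $v_m<\frac12$ and $k$ is large in terms of $m$, then

$$\tfrac12-v_m\ \ge\ \frac{2^{-(m+1)k}}{(m+1)!\,(k+1)^m}\ >\ 2\varepsilon.$$

An approximation within $\varepsilon$ therefore decides whether $v_m\ge\frac12$. Since $(1/\varepsilon)^{\gamma n/3}=2^{\gamma mnk}$, the claim follows from Theorem 1. ∎
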